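\documentclass[aps,pra,twocolumn]{revtex4-1}

\usepackage{amsthm,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of a Subspace Attractivity Criterion\\ for Positive Non-Markovian Quantum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhang, Liu, Dong, Feng and Pan gave a sufficient condition for an invariant subspace to be attractive under a finite-dimensional master equation with a memory kernel, assuming completely positive dynamics. We prove their theorem by integrating one identity, with no Lyapunov functional, no auxiliary convergence lemma and no appeal to Barbalat's lemma. The kernel is nonnegative, integrable, locally absolutely continuous and nonzero at the origin, and superoperators are measured in the induced trace norm. Their commutation hypothesis is shown to be unnecessary, and positivity is needed only along the trajectory under study. A short proof of their invariance theorem is included, and a three-level example shows that positivity cannot be omitted.
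\end{abstract}

\maketitle

\section{Introduction}
Many tasks in quantum information processing, from resetting a qubit to preparing an entangled state, require that a system be driven into a prescribed subspace and kept there. Coupling to an environment can achieve both goals. In the language of control theory, one asks for a subspace that is invariant and attractive.

For Lindblad dynamics, this framework was set up by Ticozzi and Viola \cite{TV08}, who went on to obtain necessary and sufficient conditions in \cite{TV09}. Beyond the Markovian regime, Ref.~\cite{SL05} characterized decoherence-free subspaces of the post-Markovian master equation, and Ref.~\cite{ZHT16} treated attractive steady-state manifolds for a class of time-local equations.

The work closest to ours is that of Zhang, Liu, Dong, Feng and Pan \cite{ZLDFP}, on the memory-kernel equation derived in \cite{ZLWJN}. They characterized the invariant subspaces, and their main theorem is a sufficient condition for attractivity. Its proof, the only one we know of, has four stages. The equation is transformed by variation of parameters, a Lyapunov functional containing a double integral is constructed, a separate lemma shows that this functional converges, and Barbalat's lemma is applied through a bound on its second derivative.

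In this article we reach the same conclusion directly, under their standing assumptions of invariance and positivity. Differentiating a convolution in two ways gives an identity. Integrating its trace shows that the population outside the subspace is integrable in time. The derivative of that population is then integrable too, so the population tends to zero. We also remove the hypothesis $[L_S^\dagger,H_S]=0$ of \cite{ZLDFP}.

The ingredients are classical. The identity is a special case of the transformation of Rama Mohana Rao and Srinivas \cite{RS85}, which enters \cite{ZLDFP} through the book \cite{LR95}. Obtaining decay from integrability is a standard device for Volterra equations \cite{Miller71,BM83}, and the outside population already serves as a Lyapunov function in the Markovian theory \cite{TV08,TV09}. The criterion itself belongs to \cite{ZLDFP}. Our contribution is the shorter route to it and the weaker hypotheses. No result of \cite{ZLDFP} and no stability theorem is used in our proofs.

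Section II fixes the model and the assumptions. Section III treats invariance, and Section IV contains the main theorem and its proof. Section V examines a three-level system, and Section VI concludes.

\section{Non-Markovian System Model}
Let $\mathcal{H}_I$ be a finite-dimensional Hilbert space and $\mathcal{D}(\mathcal{H}_I)$ its set of density matrices. Write
\[
(f*g)(t)=\int_0^t f(t-\tau)g(\tau)\,d\tau .
\]
Given a Hamiltonian $H$, a coupling operator $L$ and a real kernel $\gamma$, the master equation of \cite{ZLWJN,ZLDFP} is
\begin{equation}
\dot\rho=-i[H,\rho]+\mathcal{M}*\rho. \label{model}
\end{equation}
Here $\mathcal{M}(t)$ acts on Hermitian matrices by
\begin{equation}
\mathcal{M}(t)X=\gamma(t)\bigl([LX,L_H^\dagger(-t)]+\text{h.c.}\bigr), \label{kernel}
\end{equation}
with $L_H(t)=e^{iHt}Le^{-iHt}$.

As in \cite{ZLDFP}, we assume throughout that $\gamma\geq0$, $\gamma(0)>0$ and $\gamma\in L^1[0,\infty)$. We also take $\gamma$ to be locally absolutely continuous, for instance $C^1$. Such regularity is tacit in \cite{ZLDFP}, whose criterion contains the derivative of the kernel. Being a linear Volterra equation with a continuous kernel, (\ref{model}) has a unique $C^1$ solution on $[0,\infty)$ for each initial value.

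Ref.~\cite{ZLDFP} further assumes that the dynamics is completely positive. We need only the following consequence, and we mention it wherever it is used.

\medskip
\noindent\textbf{(P)} \textit{Every solution of (\ref{model}) that starts in $\mathcal{D}(\mathcal{H}_I)$ stays in $\mathcal{D}(\mathcal{H}_I)$.}

\section{Subspace Invariance}
This section reproves the invariance theorem of \cite{ZLDFP} and puts it in the form needed for attractivity.

Fix an orthogonal decomposition $\mathcal{H}_I=\mathcal{H}_S\oplus\mathcal{H}_R$ into nonzero subspaces, and let $d=\dim\mathcal{H}_S$. Operators are written in blocks as
\[
X=\begin{pmatrix}X_S&X_P\\X_Q&X_R\end{pmatrix},
\]
and the blocks of $L_H(t)$ carry superscripts.

\begin{definition}[Subspace Invariance]
$\mathcal{H}_S$ is invariant if every solution of (\ref{model}) with $\rho(0)=\rho_S^0\oplus0$, $\rho_S^0\in\mathcal{D}(\mathcal{H}_S)$, has the form $\rho_S(t)\oplus0$ for all $t\geq0$.
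\end{definition}

Let $\mathcal{M}_S$ denote (\ref{kernel}) with $(H_S,L_S)$ in place of $(H,L)$, and put
\[
F(t)=\gamma(t)L_S^\dagger L_H^P(-t).
\]

\begin{theorem}[Subspace Invariance \cite{ZLDFP}]\label{thm:inv}
$\mathcal{H}_S$ is invariant if and only if

(i) $H_P=0$;

(ii) $L_Q=0$;

(iii) $\rho_S*F\equiv0$ for every solution of
\begin{equation}
\dot\rho_S=-i[H_S,\rho_S]+\mathcal{M}_S*\rho_S,\quad \rho_S(0)\in\mathcal{D}(\mathcal{H}_S). \label{Seq}
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal{H}_S$ be invariant and start from $\rho(0)=(I/d)\oplus0$. The $P$ block of $\dot\rho(0)$ is $iH_P/d$, which gives (i). The $R$ block of (\ref{model}) reads $(\mathcal{M}*\rho)_R(t)=0$. Dividing by $t$ and letting $t\to0$ gives
\[
0=(\mathcal{M}(0)\rho(0))_R=2\gamma(0)L_QL_Q^\dagger/d,
\]
and (ii) follows.

Now assume (i) and (ii). Then $L_H(t)$ is block upper triangular, and
\[
\mathcal{M}(t)(X\oplus0)=\begin{pmatrix}\mathcal{M}_S(t)X&-XF(t)\\-F^\dagger(t)X&0\end{pmatrix}.
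\]
Thus $\rho_S\oplus0$ solves (\ref{model}) exactly when $\rho_S$ solves (\ref{Seq}) and $\rho_S*F\equiv0$. By uniqueness of solutions, invariance is equivalent to (iii).
\end{proof}

The trajectories can be eliminated from condition (iii).

\begin{corollary}\label{cor}
$\mathcal{H}_S$ is invariant if and only if $H_P=0$, $L_Q=0$ and $F\equiv0$.
\end{corollary}

\begin{proof}
Clearly $F\equiv0$ implies (iii). Conversely, differentiating (iii) with $\rho_S(0)=I/d$ gives $F/d+\dot\rho_S*F=0$. As $\dot\rho_S$ is bounded on bounded intervals, Gronwall's inequality forces $F\equiv0$.
\end{proof}

\section{Subspace Attractivity}
We now turn to initial states with support outside $\mathcal{H}_S$.

\begin{definition}[Subspace Attractivity]
An invariant subspace $\mathcal{H}_S$ is attractive if every solution of (\ref{model}) starting in $\mathcal{D}(\mathcal{H}_I)$ satisfies
\begin{equation}
\lim_{t\to\infty}\bigl(\rho(t)-(\rho_S(t)\oplus0)\bigr)=0. \label{limit}
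\end{equation}
\end{definition}

Let $\mathcal{H}_S$ be invariant. Following \cite{ZLDFP}, define superoperators on the Hermitian matrices over $\mathcal{H}_R$ by
\begin{align*}
\mathcal{A}X&=-i[H_R,X],\\
\mathcal{B}(t)X&=\gamma(t)\bigl([L_RX,L_H^{R\dagger}(-t)]+\text{h.c.}\bigr),\\
\mathcal{K}(t)X&=-\gamma(t)\bigl(L_H^{P\dagger}(-t)L_PX+\text{h.c.}\bigr).
\end{align*}
Block multiplication in (\ref{kernel}) gives
\[
(\mathcal{M}X)_R=(\mathcal{B}+\mathcal{K})X_R-F^\dagger X_P-X_P^\dagger F .
\]
Since $F\equiv0$ by Corollary~\ref{cor}, the $R$ block obeys a closed equation:
\begin{equation}
\dot\rho_R=\mathcal{A}\rho_R+(\mathcal{B}+\mathcal{K})*\rho_R. \label{Req}
\end{equation}

The criterion involves the superoperator
\begin{equation}
\Omega=\mathcal{K}+\dot{\mathcal{K}}-\mathcal{K}\mathcal{A}-\mathcal{K}*(\mathcal{B}+\mathcal{K}) \label{Omega}
\end{equation}
and the two numbers
\[
\omega=\int_0^\infty\|\Omega(t)\|\,dt,\qquad a=2\gamma(0)\lambda_{\min}(L_P^\dagger L_P).
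\]
The two-variable superoperator $\Omega(t,s)$ of \cite{ZLDFP} is our $\Omega(t-s)$. The hypothesis made there, that
\[
-2\gamma(0)L_P^\dagger L_P+\int_t^\infty\|\Omega(\tau,t)\|\,d\tau\cdot I
\]
be negative definite for all $t\geq0$, therefore says exactly that $\omega<a$.

We take $\|\cdot\|$ to be induced by the trace norm. Put $k(t)=2\gamma(t)\lambda_{\max}(L_P^\dagger L_P)$ and $\kappa=\int_0^\infty k<\infty$. Because $L_H^P(t)=e^{iH_St}L_Pe^{-iH_Rt}$, every $X\geq0$ satisfies
\begin{subequations}\label{bounds}
\begin{align}
-\tr(\mathcal{K}(0)X)&\geq a\tr X,\\
|\tr(\mathcal{K}(t)X)|&\leq k(t)\tr X, \label{kbound}\\
\tr(\Omega(t)X)&\leq\|\Omega(t)\|\tr X. \label{norm}
\end{align}
\end{subequations}
Ref.~\cite{ZLDFP} does not name its norm, but its proof relies on (\ref{norm}). Our proof works for any norm with that property.

\begin{theorem}[Subspace Attractivity]\label{thm:main}
Let $\mathcal{H}_S$ be invariant and $\omega<a$. Then every solution of (\ref{model}) that stays in $\mathcal{D}(\mathcal{H}_I)$ satisfies (\ref{limit}). In particular, $\mathcal{H}_S$ is attractive if (P) holds.
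\end{theorem}

\begin{proof}
Let $p=\tr\rho_R\geq0$. Commutators are traceless, so (\ref{Req}) gives
\begin{equation}
\dot p=\tr(\mathcal{K}*\rho_R). \label{pdot}
\end{equation}
The derivative of $\mathcal{K}*\rho_R$ can be put on either factor:
\[
\mathcal{K}(0)\rho_R(t)+\dot{\mathcal{K}}*\rho_R=\mathcal{K}(t)\rho_R(0)+\mathcal{K}*\dot\rho_R .
\]
Inserting (\ref{Req}) and using (\ref{Omega}), we get
\begin{equation}
-\mathcal{K}(0)\rho_R(t)=\Omega*\rho_R-\mathcal{K}*\rho_R-\mathcal{K}(t)\rho_R(0). \label{identity}
\end{equation}
Take the trace. By (\ref{bounds}) and (\ref{pdot}),
\[
a\,p\leq\|\Omega\|*p-\dot p+p(0)\,k .
\]
Integrate over $[0,T]$. Fubini's theorem gives $\int_0^T\|\Omega\|*p\leq\omega\int_0^Tp$, and $p(T)\geq0$, so
\begin{equation}
(a-\omega)\int_0^Tp(t)\,dt\leq(1+\kappa)\,p(0). \label{L1}
\end{equation}
Hence $p\in L^1[0,\infty)$. By (\ref{kbound}) and (\ref{pdot}), $|\dot p|\leq k*p$, which is integrable as well. So $p$ has a limit at infinity, and this limit is zero because $p$ is integrable.

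Finally, a density matrix satisfies $|\rho_{ij}|^2\leq\rho_{ii}\rho_{jj}\leq p$ whenever $i$ or $j$ labels a basis vector of $\mathcal{H}_R$. This proves (\ref{limit}).
\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{thm:main} is Theorem 2 of \cite{ZLDFP} without the hypothesis $[L_S^\dagger,H_S]=0$. Positivity and invariance are standing assumptions there. The former is imposed in Section II of that paper, and the latter underlies its equation (20) for $\rho_R$. Invariance cannot follow from the criterion, which does not involve $L_Q$ when $H$ is block diagonal.
\end{remark}

\begin{remark}
Combining (\ref{Req}) with (\ref{identity}) gives the transformed equation (25) of \cite{ZLDFP}, with the signs of its $\mathcal{K}(0)$ term and its forcing term corrected. The one application of Fubini's theorem does the work of the double integral functional. Retaining the strict margin $a-\omega$ in (\ref{L1}) is what makes the convergence lemma, the second-derivative bound and Barbalat's lemma unnecessary.
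\end{remark}

\begin{remark}\label{rem:R}
The bound (\ref{L1}) and the conclusion $\rho_R\to0$ need only $\rho_R(t)\geq0$ for all $t$. Positivity of the whole matrix serves only to control the off-diagonal blocks.
\end{remark}

\section{Numerical Example}
This section tests the bound (\ref{L1}) and the role of positivity on the three-level system of \cite{ZLDFP}. Let $\gamma(t)=e^{-3t}$, $\mathcal{H}_S=\text{span}\{|1\rangle,|2\rangle\}$ and
\[
H=\tfrac12\,\text{diag}(1,-1,-1),\qquad L=|1\rangle\langle1|+|2\rangle\langle3|.
\]
The subspace is invariant by Corollary~\ref{cor}. We have $\mathcal{A}=\mathcal{B}=0$, $\mathcal{K}(t)=-2e^{-3t}$ and $\Omega(t)=4(1-t)e^{-3t}$, so
\[
\omega=\tfrac89(1+e^{-3})<2=a,\qquad\kappa=\tfrac23 .
\]

For this kernel, a scalar equation $\dot y=\mu\,\gamma*y$ is equivalent to
\begin{equation}
\ddot y+3\dot y=\mu y,\qquad\dot y(0)=0. \label{ode}
\end{equation}
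The population $p=\rho_{33}$ obeys it with $\mu=-2$, so
\[
p(t)=(2e^{-t}-e^{-2t})\,p(0).
\]
Remark~\ref{rem:R} therefore applies to every initial state. The bound (\ref{L1}) gives $\int_0^\infty p\leq1.563\,p(0)$, while the exact value is $1.5\,p(0)$.

A diagonal initial state stays diagonal, with population passing monotonically from level 3 to level 2. It remains a density matrix, and Theorem~\ref{thm:main} applies to it. On the other hand, $\rho_{23}$ obeys (\ref{ode}) with $\mu=-1$. If $\rho_{23}(0)\neq0$, then $|\rho_{23}|^2$ decays like $e^{-(3-\sqrt5)t}$ and eventually exceeds $\rho_{33}$. So (P) fails for this system, although \cite{ZLDFP} counts exponential kernels among those giving completely positive dynamics. Loss of positivity is a known hazard of memory-kernel equations \cite{BS01,MP06}. It is our reason for stating Theorem~\ref{thm:main} for individual trajectories.

Positivity cannot simply be deleted from the theorem. Keep $\gamma$ and $\mathcal{H}_S$, and take $H=0$ and
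\[
L=\bigl(\tfrac{15}{4}+2i\bigr)|1\rangle\langle1|+|2\rangle\langle3|+\tfrac{15}{4}|3\rangle\langle3| .
\]
The subspace is still invariant, $[L_S^\dagger,H_S]=0$, and $\omega$ and $a$ are unchanged. But $\rho_{13}$ obeys (\ref{ode}) with $\mu=-5+15i$, whose characteristic roots are $1+3i$ and $-4-3i$. Thus $\rho_{13}$ is unbounded whenever $\rho_{13}(0)\neq0$, and (\ref{limit}) fails.

\section{Conclusion and Future Work}
The attractivity criterion of \cite{ZLDFP} follows from one convolution identity and one integration. For an invariant subspace, it applies to every trajectory that remains a density matrix, and no commutation hypothesis is needed. The main question left open concerns positivity. We know of no system that satisfies both $\omega<a$ and the blanket assumption (P), and it would be useful to describe the initial states whose trajectories stay positive.

\end{document}
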